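# ON THE EQUIVALENCE OF INDIRECT DENSITY RATIO ESTIMATORS AND LINEAR SMOOTHERS OVER SOBOLEV-BOUNDED CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density ratio can be estimated indirectly, by dividing estimators computed from the two samples separately, or directly, from both samples together. We determine what the indirect method loses when its two density estimators are arbitrary. Consider samples of size $n$ from densities on $[0,1]^d$ which are bounded away from zero and infinity and otherwise unrestricted, except that the centred log ratio lies in a bounded star-shaped subset of the Sobolev space $H^s$, $s>d/2$. For the pointwise or integrated squared error of the log ratio, we prove that the minimax risk of indirect estimators equals that of *linear* smoothers in Gaussian white noise, up to constant factors and a term of order $1/n$. In a local regime the factor tends to one. For such classes, direct estimation gives no gain in order at a point if the class is convex. For the integrated error it gains exactly when nonlinear estimators beat linear ones in white noise. We also show that the equivalence fails for $s<d/2$.

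## 1. Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent random samples from densities $f$ and $g$ on $\Omega=[0,1]^d$. We call an estimator of $f(x)/g(x)$ *indirect* if it has the form
$$
\frac{\widehat f(x;X_1,\dots,X_n)}{\widehat g(x;Y_1,\dots,Y_n)},
$$
where $\widehat f$ and $\widehat g$ are any positive measurable functions. They may be nonlinear and may choose their tuning parameters from their own samples, and they need not integrate to one. An estimator which is free to use the two samples jointly is called *direct*.

For $d=1$, Ćwik and Mielniczuk (1989) constructed a direct kernel estimator from the values of the empirical distribution function of the $Y_j$ at the $X_i$. Chen et al. (2009) expanded its mean squared error and that of a ratio of kernel estimators. Motoyama and Maesono (2018) smoothed the empirical distribution function and compared the three estimators. Kelsall and Diggle (1995) found an advantage in choosing the two bandwidths of a kernel ratio jointly. In machine learning, direct methods are recommended on the ground of Vapnik's (1998) principle that one should not solve a harder problem as an intermediate step; see Sugiyama et al. (2012). Rates for direct estimators were obtained by Nguyen et al. (2010), among others. Holzmann and Meister (2026) attain the minimax rate for Hölder ratios on classes where $f$ and $g$ cannot be estimated consistently.

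These results concern particular estimators. They do not tell us whether some better indirect estimator could do equally well, and Tomaselli et al. (2025) describe the choice between estimating densities and estimating ratios as an open question. We answer it, in the minimax sense, for the following model.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. Let $\mathcal H^s$ be the set of functions in $H^s(\Omega)$ with integral zero, with Sobolev norm $\|\cdot\|_s$. For bounded $v$ put
$$
c(v)=\log\int_\Omega e^v,\qquad p_v=e^{v-c(v)}.
$$
We write
$$
g=p_u,\qquad f=p_{u+\theta},\qquad \ell=\log(f/g)=\theta-c(u+\theta)+c(u).
$$
The centred log ratio $\theta$ belongs to a *star-shaped* class $\Theta$, which means that $t\theta\in\Theta$ whenever $\theta\in\Theta$ and $0\le t\le1$. The nuisance function $u$ belongs to the ball $\mathcal U$ of radius $M>0$ in the Hölder space $C^\alpha(\Omega)$, normed so that $\|u\|_\infty\le M$. For $\alpha=0$ we take the ball of $L^\infty(\Omega)$, so that the densities have no smoothness at all.

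For a probability measure $\nu$ on $\Omega$, the risk of an estimator $\widehat\ell$ is
$$
R(u,\theta)=E\int\{\widehat\ell(x)-\ell(x)\}^2\,\nu(dx).
$$
A point mass gives the mean squared error, and Lebesgue measure gives the mean integrated squared error. Let $\mathcal R_{\rm dir}$ be the minimax risk over $\mathcal U\times\Theta$. Let $\mathcal R_{\rm ind}$ be the minimax risk among the indirect estimators $\widehat\ell=\log\widehat f-\log\widehat g$.

We compare these with the white noise model
$$
dS(y)=\theta(y)\,dy+\sigma\,dW(y),\qquad \sigma^2=2/n .
$$
A *linear smoother* is an estimator $\widehat\theta(x)=\gamma_x+\int k_x\,dS$ with nonrandom $\gamma_x\in\mathbf R$ and $k_x\in L^2(\Omega)$. Its risk is
$$
R_0(\theta)=\int\Big[\{\gamma_x+\langle k_x,\theta\rangle-\theta(x)\}^2+\sigma^2\|k_x\|^2\Big]\nu(dx).
$$
Let $\mathcal R_{\rm lin}$ be the minimax risk over $\Theta$ among linear smoothers, and $\mathcal R_{\rm wn}$ that among all estimators based on $S$. Our main result is
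$$
\mathcal R_{\rm ind}+\sigma^2\asymp\mathcal R_{\rm lin}+\sigma^2
$$
for every $\nu$ and every bounded star-shaped $\Theta\subset\mathcal H^s$ with $s>d/2+\alpha$. Thus the theory of linear estimation (Donoho et al. (1990), Donoho (1994), Donoho and Johnstone (1998)) describes what all indirect estimators can and cannot do.

The proofs use several known ideas. Linearizing a map by averaging its derivative over translations goes back to Lindenstrauss (1964), and Li et al. (2014) proved a reduction of a similar kind for streaming algorithms. Our prior is of the type used with the van Trees inequality (Gill and Levit (1995)). Derumigny and Schmidt-Hieber (2023) use information inequalities to bound the bias–variance trade-off of arbitrary estimators. Our upper bound combines a calibration equation, as in Graham et al. (2012), with the generalized jackknife of Schucany et al. (1971), in the form studied by Jiao and Han (2020) and Koltchinskii (2022).

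In Section 2 we establish the equivalence. In Section 3 we compare direct and indirect estimators and show that the threshold $d/2$ cannot be lowered. The longer proofs are collected in Section 4.

## 2. Minimax risk of indirect estimators

We first show that every indirect estimator is matched by one linear smoother, simultaneously for all $\theta$.

**THEOREM 2.1.** *Let $s>d/2+\alpha$. For every indirect estimator there is a linear smoother such that, for all $\theta\in\mathcal H^s$,*
$$
R_0(\theta)^{1/2}\le e^{M+\|\theta\|_\infty}\Big(1+\frac{C\|\theta\|_s}{M}\Big)\Big\{\sup_{u\in\mathcal U,\ 0\le t\le1}R(u,t\theta)^{1/2}+\sigma\Big\}.
$$
*The constant $C$ depends only on $d$, $s$ and $\alpha$.*

PROOF. We may assume $R(0,0)<\infty$. For $\nu$-almost every $x$, the independent variables $A=\log\widehat f(x)$ and $B=\log\widehat g(x)$ are then square integrable under uniform sampling, and hence under sampling from any $p_v$. Fix such an $x$. Let $E_v$ denote expectation under sampling from $p_v$, and let $V_A(v)$ and $V_B(v)$ be the corresponding variances. Define
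$$
a(v)=E_vA+c(v),\qquad b(v)=E_vB+c(v),
$$
$$
e_t(u)=a(u+t\theta)-b(u)-t\theta(x).
$$
Then $e_t(u)$ is the bias at $(u,t\theta)$, and the mean squared error is $e_t(u)^2+V_A(u+t\theta)+V_B(u)$.

The derivative of $a$ in a bounded direction $h$ is
$$
\partial_ha(v)=\mathrm{Cov}_v\Big(A,\sum_{i=1}^nh(X_i)\Big)+\langle p_v,h\rangle .
$$
Put $\kappa=e^{M+\|\theta\|_\infty}$. For $v=u+t\theta$ we have $p_v\le\kappa^2$. By the Cauchy–Schwarz inequality, $a$ has a gradient in $L^2$ with
$$
\|\nabla a(v)\|\le\kappa\{\sqrt{nV_A(v)}+1\}.\tag{1}
$$
The same holds for $b$, with $V_B$.

Next we put a prior on $u$. Let $\{\psi_{ji}\}$ be an orthonormal wavelet basis on $\Omega$ of regularity greater than $s$, where $j$ is the level (Cohen et al. (1993)). We use the standard facts
$$
\|\theta\|_s^2\asymp\sum_{j,i}2^{2js}\langle\theta,\psi_{ji}\rangle^2,\qquad
\Big\|\sum_iz_i\psi_{ji}\Big\|_{C^\alpha}\le C2^{j(\alpha+d/2)}\max_i|z_i| .
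$$
Let the $\xi_{ji}$ be independent with density $q(y)=\cos^2(\pi y/2)$ on $[-1,1]$, and put
$$
u=\sum_{j,i}\tau_j\xi_{ji}\psi_{ji},\qquad \tau_j=c_0M2^{-js}.
$$
Since $s>d/2+\alpha$, we have $u\in\mathcal U$ if $c_0$ is small. Write $\bar E$ for expectation over $u$. The score
$$
T=-\sum_{j,i}\frac{\langle\theta,\psi_{ji}\rangle}{\tau_j}\,\frac{q'}{q}(\xi_{ji})
$$
satisfies $\bar ET=0$ and $I:=\bar ET^2\le C\|\theta\|_s^2/M^2$.

Call a continuously differentiable function $\Phi$ on $L^\infty$ *regular* if $\Phi$ and the $L^2$ norm of its gradient are bounded on $\{u+t\theta:u\in\mathcal U,\ 0\le t\le1\}$. For regular $\Phi$,
$$
\frac d{dt}\bar E\Phi(u+t\theta)=\bar E\langle\nabla\Phi(u+t\theta),\theta\rangle=\bar E[T\Phi(u+t\theta)].\tag{2}
$$
Indeed, we integrate by parts in each $\xi_{ji}$, using $q(\pm1)=0$, sum over finitely many indices, and pass to the limit in $L^2$. The expectation $E_v$ of a square integrable statistic is regular, by the argument for (1). Hence $a$ and $b$ are regular. So is $\partial_ha$ for bounded $h$, being a polynomial in such expectations.

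We define the smoother, which does not depend on $\theta$, by
$$
k_x=\tfrac12\bar E\{\nabla a(u)+\nabla b(u)\},\qquad \gamma_x=\bar E\{a(u)-b(u)\}=\bar Ee_0 .
$$
Apply (2) to $a$, substitute $a(u+t\theta)=b(u)+t\theta(x)+e_t(u)$, and integrate over $t$. This gives
$$
\theta(x)+\bar Ee_1-\bar Ee_0=\bar E[Tb]+\int_0^1\bar E[Te_t]\,dt .
$$
By (2) at $t=0$ we also have $\langle k_x,\theta\rangle=\bar E[Tb]+\frac12\bar E[Te_0]$. Therefore
$$
\gamma_x+\langle k_x,\theta\rangle-\theta(x)=\bar Ee_1+\tfrac12\bar E[Te_0]-\int_0^1\bar E[Te_t]\,dt .\tag{3}
$$

Let $\varepsilon_t^2$ be the $\bar E$-average of the mean squared error at $(u,t\theta)$, and put $\bar\varepsilon=\int_0^1\varepsilon_t\,dt$. The absolute value of (3) is at most
$$
(\bar Ee_1^2)^{1/2}+\sqrt I\,(\varepsilon_0/2+\bar\varepsilon).
$$
For the variance, apply (2) to $\partial_ha$ and take the supremum over bounded $h$ with $\|h\|\le1$. By (1),
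$$
\|\bar E\nabla a(u)-\bar E\nabla a(u+\theta)\|\le\kappa\sqrt I\,(\sqrt n\,\bar\varepsilon+1).
$$
Using (1) again for $\nabla a(u+\theta)$ and $\nabla b(u)$, we obtain
$$
\sigma\|k_x\|\le\kappa\Big[\{\bar EV_A(u+\theta)+\bar EV_B(u)\}^{1/2}+\sqrt I\,\bar\varepsilon+(1+\sqrt I)\sigma\Big].
$$
By the triangle inequality in $\mathbf R^2$, the root mean squared error of the smoother at $x$ is at most
$$
\kappa\{\varepsilon_1+\sqrt I\,(\varepsilon_0/2+2\bar\varepsilon)+(1+\sqrt I)\sigma\}.
$$
Minkowski's inequality in $L^2(\nu)$ finishes the proof. ∎

Conversely, every linear smoother can be imitated by an indirect estimator. This requires no smoothness of $f$ and $g$.

**THEOREM 2.2.** *Let $s>d/2$ and $0<M,L\le M_0$. For $n\ge n_0$ and every linear smoother there is an indirect estimator such that*
$$
R(u,\theta)\le\{1+C(M+L)+\delta_n\}\{R_0(\theta)+\sigma^2\}
$$
*for all $u$ with $\|u\|_\infty\le M$ and all $\theta\in\mathcal H^s$ with $\|\theta\|_s\le L$. Here $n_0$, $C$ and the sequence $\delta_n\to0$ depend only on $d$, $s$ and $M_0$.*

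PROOF. See appendix.

The two theorems give the main result.

**THEOREM 2.3.** *Let $s>d/2+\alpha$, let $\Theta$ be a star-shaped subset of $\{\theta\in\mathcal H^s:\|\theta\|_s\le L\}$, and let $\nu$ be any probability measure on $\Omega$.*

(i) *There are $C$ and $n_0$, depending only on $d,s,\alpha,M$ and $L$, such that for $n\ge n_0$*
$$
C^{-1}\le\frac{\mathcal R_{\rm ind}+\sigma^2}{\mathcal R_{\rm lin}+\sigma^2}\le C .
$$

(ii) *Let $\Theta,\nu,M$ and $L$ depend on $n$, with $M\to0$, $L/M\to0$ and $n\mathcal R_{\rm lin}\to\infty$. Then $\mathcal R_{\rm ind}/\mathcal R_{\rm lin}\to1$.*

PROOF. Take suprema over $\Theta$ in Theorems 2.1 and 2.2. Use that $\Theta$ is star-shaped and that $\|\theta\|_\infty\le C\|\theta\|_s$. ∎

Since $R_0$ is convex in $\theta$, it follows that $\mathcal R_{\rm ind}+\sigma^2$ has the same order for $\Theta$ and for its convex hull. Also, knowing that the densities have smoothness $\alpha<s-d/2$ does not change this order.

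The comparisons of Chen et al. (2009) and Motoyama and Maesono (2018) use the mean squared error of the ratio itself at a point. The equivalence holds for this criterion too. It does not come from rare small values of the denominator, since it persists when the loss is truncated.

**THEOREM 2.4.** *Assume the conditions of Theorem 2.3 and let $\nu$ be the point mass at $x_0$. Then part* (i) *remains true if $\mathcal R_{\rm ind}$ is defined with either of the losses*
$$
\Big\{\frac{\widehat f(x_0)}{\widehat g(x_0)}-e^{\ell(x_0)}\Big\}^2,\qquad
\min\Big[\Big\{\frac{\widehat f(x_0)}{\widehat g(x_0)}-e^{\ell(x_0)}\Big\}^2,\,1\Big].
$$

PROOF. See appendix.

**Example.** Let $\nu$ be Lebesgue measure, and let $\phi_1,\dots,\phi_N\in\mathcal H^s$ be orthonormal. For a linear smoother put $t_i=\int\langle k_x,\phi_i\rangle\phi_i(x)\,dx$. By Bessel's inequality, the average of $R_0$ over the $2N$ functions $\pm\rho\phi_i$ is at least
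$$
\sum_{i=1}^N\Big\{\frac{\rho^2}{N}(1-t_i)^2+\sigma^2t_i^2\Big\}\ge\frac12\min(\rho^2,N\sigma^2).\tag{4}
$$

Suppose that an indirect estimator has risk at most $v\ge\sigma^2$ whenever $f=g$. Theorem 2.1 at $\theta=0$ gives $\sum t_i^2\le Cnv$. Choose $N=\lceil4Cnv\rceil$ trigonometric functions of lowest nonzero frequency, and take $\rho\asymp N^{-s/d}$. The left side of (4) is then at least $\rho^2/4$. Hence, for $s>d/2+\alpha$,
$$
\sup_{u\in\mathcal U,\ \|\theta\|_s\le1}R(u,\theta)+\sigma^2\ge c\,(nv)^{-2s/d}.
$$
This is the trade-off of a kernel estimator with a fixed bandwidth. No rule which tunes the two density estimators separately can avoid it, in agreement with the findings of Kelsall and Diggle (1995).

## 3. Comparison with direct estimators

We now identify the cases in which joint use of the samples improves the order of the risk.

**THEOREM 3.1.** *Assume the conditions of Theorem 2.3, with $M$ and $L$ fixed.*

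(i) *If $\nu$ is a point mass and $\Theta$ is convex, then $\mathcal R_{\rm ind}+\sigma^2\asymp\mathcal R_{\rm dir}+\sigma^2$.*

(ii) *If $\nu$ is Lebesgue measure, then*
$$
\frac{\mathcal R_{\rm ind}+\sigma^2}{\mathcal R_{\rm dir}+\sigma^2}\asymp\frac{\mathcal R_{\rm lin}+\sigma^2}{\mathcal R_{\rm wn}+\sigma^2}.
$$

PROOF. See appendix.

By (i), the preference for direct estimators has no basis in pointwise minimax rates for these convex classes. By (ii), it has a basis in global rates exactly when linear smoothing is suboptimal. We illustrate (ii) with $\alpha=0$. Put $\phi_j(x)=\sqrt2\cos(2\pi j\cdot x)$, where $j$ runs through one member of each pair $\pm j$ in $\mathbf Z^d\setminus\{0\}$. Consider the following classes.

1. *Besov class.* The functions with integral zero in the unit ball of $B^\beta_{p,p}(\Omega)$, where $1\le p\le2$ and $\beta>d/p$. Put $\beta'=\beta-d/p+d/2$.
2. *Single-index class.* The centred versions of $x\mapsto h(w\cdot x)$, where $|w|=1$, $\|h\|_{C^\beta(\mathbf R)}\le1$ and $\beta>d/2$.
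3. *Single-frequency class.* $\Theta_\beta=\{t|j|^{-\beta}\phi_j:|t|\le1,\ j\ne0\}$, where $\beta>d/2$.

| Class | Order of $\mathcal R_{\rm ind}$ | Upper bound for $\mathcal R_{\rm dir}$ |
|---|---|---|
| 1 | $n^{-2\beta'/(2\beta'+d)}$ | $n^{-2\beta/(2\beta+d)}$ |
| 2 | $n^{-2\beta/(2\beta+d)}$ | $n^{-2\beta/(2\beta+1)}$ |
| 3 | $n^{-2\beta/(2\beta+d)}$ | $n^{-1}\log n$ |

To check the table, put $r=\beta'$ for the first class and $r=\beta$ for the others. Each class is bounded in $B^r_{2,\infty}$, and so in $H^s$ for $d/2<s<r$. A wavelet projection estimator gives $\mathcal R_{\rm lin}=O(n^{-2r/(2r+d)})$. Each class also contains, with both signs, of order $J^d$ orthogonal functions with a common norm of order $J^{-r}$. These are wavelets in the first case and multiples of the $\phi_j$ in the others. Thus (4) gives the matching lower bound, and Theorem 2.3 applies.

The $L^2$ metric entropies of the three classes are $O(\epsilon^{-d/\beta})$, $O(\epsilon^{-1/\beta})$ and $O(\log(1/\epsilon))$; see Edmunds and Triebel (1996) for the entropy of smoothness balls. The last column then follows from (9) in the appendix.

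In the second class, every indirect estimator pays the full price of the dimension, while the direct rate is one-dimensional. In the third class with $\beta$ close to $d/2$, the indirect risk is nearly the square root of the direct one.

Finally, the condition $s>d/2$ cannot be replaced by any smaller exponent.

**THEOREM 3.2.** *Let $0<\beta<d/2$ and $\alpha=0$, and let $\nu$ be Lebesgue measure. The class $\Theta_\beta$ is star-shaped and bounded in $H^\beta$ and in $L^\infty$. For this class and every $\eta\in(0,1)$,*
$$
\mathcal R_{\rm lin}\asymp n^{-2\beta/(2\beta+d)},\qquad
\mathcal R_{\rm ind}=O\big(n^{-1/2}+n^{-2\beta(1-\eta)/d}\big).
$$
*In particular, $(\mathcal R_{\rm ind}+\sigma^2)/(\mathcal R_{\rm lin}+\sigma^2)$ tends to zero at a polynomial rate.*

PROOF. See appendix.

We do not treat the boundary case $s=d/2$, and our results for integrated risks are on the logarithmic scale only. The estimator of Theorem 2.2 is designed to establish attainability, and we make no claim about its small-sample performance.

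## 4. Appendix

We first construct a one-sample statistic whose difference between the two samples behaves like $\ell$ observed in white noise. Fix an integer $q\ge1$, a number $\eta\in(0,1)$ and a bound $M_1$. Divide $\Omega$ into $N=J^d$ equal cubes, where $J=\lfloor n^{(1-\eta)/d}\rfloor$. Let $\Pi$ be the orthogonal projection onto the piecewise polynomials of degree less than $q$.

**LEMMA 4.1.** *For $n\ge n_0$ there is a statistic $Z=Z(X_1,\dots,X_n)$, with values in $L^2(\Omega)$, which has the following properties. Let $f$ and $g$ be densities with $\|\log f\|_\infty,\|\log g\|_\infty\le M'\le M_1$, and let $k\in L^2(\Omega)$. Then $\|E_fZ\|\le C$ and*
$$
\|E_fZ-E_gZ-\ell\|\le C\|\ell-\Pi\ell\|+C/n,\tag{5}
$$
$$
\mathrm{Var}_f\langle k,Z\rangle\le(1+CM'+Cn^{-\eta/2})\|k\|^2/n,\tag{6}
$$
$$
E_f\exp\{t\langle k,Z-E_fZ\rangle\}\le\exp(Ct^2\|k\|^2/n)\quad\text{if }|t|\,\|k\|\le\sqrt n .\tag{7}
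$$
*The constants $n_0$ and $C$ depend only on $d,q,\eta$ and $M_1$.*

PROOF. *Step 1: an equivariant functional.* Let $\varphi=(\varphi_1,\dots,\varphi_D)^\top$ be an orthonormal basis of the polynomials of degree less than $q$ on $\Omega$. For a function $w$ with bounded logarithm, define
$$
P(w)=\mathop{\rm argmin}_{z\in\mathbf R^D}\int_\Omega(we^{-z\cdot\varphi}+z\cdot\varphi).
$$
The criterion is strictly convex. On a set where $\|\log w\|_\infty$ is bounded, the criterion is at least $\int|z\cdot\varphi|-C$, and its value at $z=0$ is bounded. Hence $P(w)$ exists and is bounded on such a set. Directly from the definition,
$$
P(1)=0,\qquad P(we^{z\cdot\varphi})=P(w)+z .
$$
Differentiating the first-order condition gives
$$
P'(w)h=\Gamma^{-1}\int h\varphi e^{-P(w)\cdot\varphi},\qquad
\Gamma=\int w\varphi\varphi^\top e^{-P(w)\cdot\varphi}.\tag{8}
$$
The eigenvalues of $\Gamma$ are bounded away from zero and infinity. Thus, on every such set,
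$$
|P(w)-P(\tilde w)|\le C\|\log w-\log\tilde w\| .
$$
In particular, $|P(w)|\le CM'$ when $\|\log w\|_\infty\le M'$.

*Step 2: a smooth extension.* Let $\mathbb H$ be the dual of $H^d(\Omega)$. It is a Hilbert space in which the point masses $\delta_y$ have bounded norm and the set $\mathcal W=\{w:\|\log w\|_\infty\le M_1\}$ is relatively compact. The criterion extends to $\mu\in\mathbb H$ as
$$
\mu(e^{-z\cdot\varphi})+z\cdot\int\varphi .
$$
This is smooth in $(z,\mu)$, with derivatives bounded on bounded sets.

Fix a ball in $\mathbf R^D$ which contains the unit neighbourhood of $P(\mathcal W)$. If $\mu$ is sufficiently close to some $w\in\mathcal W$, the Hessian in $z$ is uniformly positive on this ball and the gradient at $P(w)$ is small. Hence there is a unique critical point in the ball. By the implicit function theorem it is a smooth function of $\mu$, with bounded derivatives of every order.

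Cover $\mathcal W$ by finitely many small balls, and multiply by a cutoff built from smooth functions of the squared distances to their centres. We obtain $\Psi:\mathbb H\to\mathbf R^D$ which has bounded derivatives of all orders and agrees with the critical point near $\mathcal W$. In particular, $\Psi=P$ on $\mathcal W$, and (8) gives its derivative there.

*Step 3: the statistic and its mean.* For a cube $Q$ of the partition, let $T_Q$ be the translation and dilation which maps $Q$ onto $\Omega$. Put
$$
f_Q=f\circ T_Q^{-1},\qquad \zeta_i^Q=N\,1\{X_i\in Q\}\,\delta_{T_QX_i}.
$$
For each $Q$ the $\zeta^Q_i$ are i.i.d. in $\mathbb H$, with mean $f_Q$ and $E\|\zeta^Q_i\|_{\mathbb H}^j\le CN^{j-1}$. Let $\bar\zeta_m^Q$ be the mean of the first $m$ of them, where $m\asymp n$. Rosenthal's inequality in Hilbert space gives
$$
E\|\bar\zeta_m^Q-f_Q\|_{\mathbb H}^j\le C(N/n)^{j/2}\le Cn^{-\eta j/2}\qquad(j\ge2).
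$$
Define $Z_m=\Psi(\bar\zeta^Q_m)\cdot\varphi\circ T_Q$ on $Q$. Let $\bar Z_m$ be the average of $Z_m$ over all subsamples of size $m$.

Take an integer $r\ge1/\eta$ and expand $\Psi$ about $f_Q$ up to order $2r-1$. The remainder has expectation $O(n^{-\eta r})=O(1/n)$. The expectation of the term of order $j\ge1$ is a sum over the partitions of $\{1,\dots,j\}$ without singletons. A partition with $l\le j/2$ blocks contributes
$$
m^{-j}m(m-1)\cdots(m-l+1)
$$
times a vector which does not depend on $m$. Therefore
$$
E\Psi(\bar\zeta_m^Q)=P(f_Q)+\sum_{l=1}^{2r-2}b_{Q,l}\,m^{-l}+O(1/n),
$$
where the $b_{Q,l}$ do not depend on $m$ and the remainder is uniform in $Q$ and $f$.

Put $m_j=\lfloor n/j\rfloor$ for $j=1,\dots,2r-1$. Choose $\lambda_j$ such that
$$
\sum_j\lambda_j=1,\qquad \sum_j\lambda_jm_j^{-l}=0\quad(1\le l\le2r-2).
$$
These are Lagrange extrapolation weights, and they are bounded because $n/m_j\to j$. Define
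$$
Z=\sum_j\lambda_j\bar Z_{m_j}.
$$
On $Q$ we then have $E_fZ=P(f_Q)\cdot\varphi\circ T_Q+O(1/n)$. This shows that $\|E_fZ\|\le C$.

Write $\ell\circ T_Q^{-1}=z\cdot\varphi+\rho$, where the first term is the orthogonal projection. The function $\rho$ is uniformly bounded. By Step 1,
$$
|P(f_Q)-P(g_Q)-z|=|P(g_Qe^\rho)-P(g_Q)|\le C\|\rho\| .
$$
Summing the squares over $Q$ with weight $1/N$ proves (5).

*Step 4: fluctuations.* Put $k_Q=\int_\Omega(k\circ T_Q^{-1})\varphi$. Then $N^{-1}\sum_Q|k_Q|^2\le\|k\|^2$ and
$$
\langle k,Z_m\rangle=\frac1N\sum_Qk_Q\cdot\Psi(\bar\zeta^Q_m)=\frac1m\sum_{i=1}^m\chi(X_i)+G_m .
$$
Here, with $\Gamma_Q$ the matrix in (8) for $w=f_Q$,
$$
\chi=\{k_Q\cdot\Gamma_Q^{-1}\varphi\,e^{-P(f_Q)\cdot\varphi}\}\circ T_Q\quad\text{on }Q,
$$
$$
G_m=\frac1N\sum_Qk_Q\cdot\{\Psi(\bar\zeta^Q_m)-\Psi'(f_Q)\bar\zeta^Q_m\}.
$$
Both $\log f_Q$ and $P(f_Q)\cdot\varphi$ are bounded by $CM'$. Hence $\int\chi^2f\le(1+CM')\|k\|^2$.

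Replace $\zeta_1^Q$ by zero for all $Q$. This changes only the mean for the cube $Q$ containing $X_1$. Call the new mean $\tilde\zeta^Q$. The derivative of $\mu\mapsto\Psi(\mu)-\Psi'(f_Q)\mu$ has norm at most $C\|\mu-f_Q\|_{\mathbb H}$, so $G_m$ changes by at most
$$
C\frac{|k_Q|}m\Big(\|\tilde\zeta^Q-f_Q\|_{\mathbb H}+\frac Nm\Big).
$$
The variables $\tilde\zeta^Q$ are independent of $X_1$ and satisfy $E\|\tilde\zeta^Q-f_Q\|_{\mathbb H}^2\le CN/m$. Also, each cube has probability at most $C/N$. The Efron–Stein inequality therefore gives
$$
\mathrm{Var}\,G_m\le Cn^{-\eta}\|k\|^2/n .
$$
Averaging over subsamples does not increase this variance. It turns each linear term into $n^{-1}\sum_{i=1}^n\chi(X_i)$. Since $\sum\lambda_j=1$ and the $\lambda_j$ are bounded, (6) follows.

Similarly, replacing $\zeta_i^Q$ by zero changes $\langle k,Z\rangle$ by at most $C|k_Q|/n$, where $Q$ contains $X_i$. The Doob martingale differences $\Delta_i$ of $\langle k,Z\rangle$ thus satisfy
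$$
|\Delta_i|\le\frac{C\sqrt N\|k\|}n\le\frac{C\|k\|}{\sqrt n},\qquad
E(\Delta_i^2\mid X_1,\dots,X_{i-1})\le\frac{C\|k\|^2}{n^2}.
$$
If $|t|\,\|k\|\le\sqrt n$, the conditional expectation of $e^{t\Delta_i}$ is at most $1+Ct^2\|k\|^2/n^2$. Multiplying these bounds gives (7). ∎

Note that (7) implies $E_f\langle k,Z-E_fZ\rangle^4\le C\|k\|^4/n^2$. We also use the standard approximation bound $\|\ell-\Pi\ell\|=\|\theta-\Pi\theta\|\le CJ^{-s}\|\theta\|_s$, valid for $q\ge s>0$.

**Proof of Theorem 2.2.**

Choose $q\ge s$ and $\eta$ with $(1-\eta)s>d/2$. Lemma 4.1 applies with $M'=C(M+L)$, and the right side of (5) is $o(\sigma)$, uniformly in $u$ and $\theta$. Given a linear smoother, put $\tilde k_x=k_x+1-\langle k_x,1\rangle$. Then
$$
\langle\tilde k_x,1\rangle=1,\qquad \langle\tilde k_x,\theta\rangle=\langle k_x,\theta\rangle,\qquad \|\tilde k_x\|^2\le\|k_x\|^2+1 .
$$
Define
$$
\widehat f(x)=\exp\{\gamma_x+\langle\tilde k_x,Z(X_1,\dots,X_n)\rangle\},\qquad
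\widehat g(x)=\exp\langle\tilde k_x,Z(Y_1,\dots,Y_n)\rangle .
$$
Since $\ell-\theta$ is constant, (5) shows that the bias of $\widehat\ell(x)$ is
$$
\gamma_x+\langle k_x,\theta\rangle-\theta(x)+o(\sigma)\|\tilde k_x\| .
$$
By (6) its variance is at most $\{1+C(M+L)+o(1)\}\sigma^2\|\tilde k_x\|^2$. Adding the squared bias and integrating with respect to $\nu$ proves the theorem. ∎

**Proof of Theorem 2.4.**

It suffices to prove the upper bound for the first loss and the lower bound for the second.

Wavelet projections approximate the ball of $H^s$ uniformly in the supremum norm. Hence $\mathcal R_{\rm lin}\to0$, uniformly in $\Theta$ and $x_0$. Take a smoother whose maximal risk is at most $\mathcal R_{\rm lin}+\sigma^2$, and let $\Delta=\widehat\ell(x_0)-\ell(x_0)$ for the estimator just constructed. Its bias and $\sigma\|\tilde k_{x_0}\|$ are both at most $C(\mathcal R_{\rm lin}+\sigma^2)^{1/2}$. For large $n$, (7) gives
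$$
E\Delta^4\le C(\mathcal R_{\rm lin}+\sigma^2)^2,\qquad Ee^{4|\Delta|}\le C .
$$
Now use $(e^\Delta-1)^2\le\Delta^2e^{2|\Delta|}$, the Cauchy–Schwarz inequality and the boundedness of $\ell$. This proves the upper bound.

For the lower bound, put $\varrho(y)=\min(|y|,1)$, $A=\log\widehat f(x_0)$ and $B=\log\widehat g(x_0)$. Since $\ell$ is bounded, the truncated loss is at least a constant times $\varrho(A-B-\ell(x_0))^2$. Let $R$ be the supremum of the expectation of this last quantity over $\mathcal U\times\Theta$. We may assume $R\le1/100$, because $\mathcal R_{\rm lin}$ is bounded.

Define $a_0(v)$ and $b_0(v)$ as the unique solutions of
$$
E_v\tanh(A-a_0)=0,\qquad E_v\tanh(B-b_0)=0 .
$$
Let $v=u+t\theta$. By the independence of $A$ and $B$, there is a number $a^*$ with $E_v\varrho(A-a^*)^2\le R$. The inequality $|\tanh(y+z)-\tanh z|\le2\varrho(y)$ gives $|\tanh(a^*-a_0(v))|\le2\sqrt R$, and so $|a^*-a_0(v)|\le3\sqrt R$. Since $\varrho$ is subadditive,
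$$
E_v\varrho(A-a_0(v))^2\le16R .
$$
In the same way, $E_u\varrho(B-b_0(u))^2\le16R$.

Put $a=a_0+c$ and $b=b_0+c$, and define $e_t$ as in the proof of Theorem 2.1. Subadditivity gives $\varrho(e_t(u))\le9\sqrt R<1$, and hence $|e_t(u)|\le9\sqrt R$. Implicit differentiation gives
$$
\partial_ha_0(v)=\frac{\mathrm{Cov}_v\big(\tanh(A-a_0(v)),\sum_ih(X_i)\big)}{1-E_v\tanh^2(A-a_0(v))}.
$$
Thus $\|\nabla a(u+t\theta)\|\le C(\sqrt{nR}+1)$, and the same bound holds for $\nabla b(u)$. The derivation of (3) uses only such bounds, so it applies to the present $a$ and $b$. The resulting smoother has bias at most $C\sqrt R$ on $\Theta$, and $\sigma\|k_{x_0}\|\le C(\sqrt R+\sigma)$. Therefore $\mathcal R_{\rm lin}\le C(R+\sigma^2)$. ∎

**Proof of Theorem 3.1.**

(i) We use the modulus of continuity, as in Donoho (1994). Let $\mathcal D=\Theta-\Theta$, which is convex, symmetric and contains $\Theta$. Put
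$$
\omega=\sup\{h(x_0):h\in\mathcal D,\ \|h\|\le\sigma\}.
$$
On the span of $\mathcal D$ we have $|h(x_0)|\le\omega\max(|h|_{\mathcal D},\|h\|/\sigma)$, where $|\cdot|_{\mathcal D}$ is the gauge of $\mathcal D$. By the Hahn–Banach theorem there is $k\in L^2$ with
$$
\sup_{h\in\mathcal D}|h(x_0)-\langle k,h\rangle|+\sigma\|k\|\le\omega .
$$
Hence $\mathcal R_{\rm lin}\le\omega^2$.

Take $u=0$ and $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le\sigma$. The Kullback–Leibler divergence between the two laws of the data is at most $Cn\sigma^2=2C$. The two values of $\ell(x_0)$ differ by at least $|\theta(x_0)-\theta'(x_0)|-C\sigma$. The two-point method (Tsybakov (2009), Chapter 2) gives $\omega^2\le C(\mathcal R_{\rm dir}+\sigma^2)$. Now (i) follows from Theorem 2.3 and $\mathcal R_{\rm dir}\le\mathcal R_{\rm ind}$.

(ii) We use the local entropy argument of Le Cam (1973) and Birgé (1983); see Prasadan and Neykov (2024) for star-shaped sets. Let $D(\epsilon)$ be the logarithm of the largest size of a subset of $\Theta$ whose mutual $L^2$ distances lie in $[\epsilon,8\epsilon]$. It is finite because $\Theta$ is totally bounded. It is nonincreasing because $\Theta$ is star-shaped. We show that
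$$
\mathcal R_{\rm dir}+\sigma^2\asymp\mathcal R_{\rm wn}+\sigma^2\asymp\epsilon_n^2,\qquad
\epsilon_n=\inf\{\epsilon>0:D(\epsilon)+1\le n\epsilon^2\}.\tag{9}
$$
Together with Theorem 2.3 this proves (ii). Note that $\sigma^2\le2\epsilon_n^2$.

The lower bounds are trivial if $n\epsilon_n^2<16$. Otherwise $D(\epsilon_n/2)\ge3n\epsilon_n^2/16\ge3$. Multiply a set attaining $D(\epsilon_n/2)$ by a small constant $t$, and take $u=0$. In both models the mutual Kullback–Leibler divergences are at most $Ct^2n\epsilon_n^2\le D(\epsilon_n/2)/4$. The targets are at least $t\epsilon_n/2$ apart. Fano's inequality gives both lower bounds.

For the upper bounds, put $\epsilon=2\epsilon_n$ and take a maximal $\epsilon$-separated subset of $\Theta$. The part of $\Theta$ in a ball of radius $4y$ is covered by $e^{D(y)}$ balls of radius $y$. By iteration, a ball of radius $4^j\epsilon$ contains at most $e^{(j+1)D(\epsilon)}$ points of the subset. Form candidates for $\ell$ by adding to these points the constants in a bounded grid of mesh $\epsilon$. Some candidate is within $2\epsilon$ of $\ell$, and at most $(2\cdot4^j+1)e^{(j+1)D(\epsilon)}$ candidates are within $4^j\epsilon$.

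Toss independent fair coins $\delta_1,\dots,\delta_n$. Put $U_i=X_i$ if $\delta_i=1$ and $U_i=Y_i$ otherwise. The pairs $(U_i,\delta_i)$ are i.i.d. The density of $U_i$ is bounded away from zero and infinity, and $E(\delta_i\mid U_i)=\Lambda(\ell(U_i))$, where $\Lambda$ is the logistic function. Select the candidate $h$ which minimizes $\sum_i\{\delta_i-\Lambda(h(U_i))\}^2$.

Compare a candidate at distance $y\ge C\epsilon$ from $\ell$ with the nearest candidate. The differences of their summands are bounded, with mean at least $cy^2$ and variance at most $Cy^2$. By Bernstein's inequality the farther candidate is selected with probability at most $e^{-cny^2}$. Since $D(\epsilon)+1\le n\epsilon^2$, for a sufficiently large constant $j_0$ the risk is at most
$$
16^{j_0}\epsilon^2+\sum_{j>j_0}16^j\epsilon^2(2\cdot4^j+1)\exp\{(j+1)D(\epsilon)-c16^{j-1}n\epsilon^2\}\le C\epsilon^2 .
$$
Averaging the estimator over the coins does not increase its risk. In white noise the same argument applies to maximum likelihood over the separated set, with a Gaussian tail bound. This proves (9). ∎

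**Proof of Theorem 3.2.**

The order of $\mathcal R_{\rm lin}$ follows from (4) and from projection onto the $\phi_j$ of low frequency.

Apply Lemma 4.1 with $q\ge\beta$. Let $s_t(y)=\mathrm{sign}(y)(|y|-t)_+$, and define the $1$-Lipschitz map
$$
\mathcal T(z)=\langle z,1\rangle+\sum_{|j|\le J}s_t(\langle z,\phi_j\rangle)\phi_j
$$
on $L^2(\Omega)$. Put $\log\widehat f=\mathcal T(Z(X_1,\dots,X_n))$ and $\log\widehat g=\mathcal T(Z(Y_1,\dots,Y_n))$.

Apart from its constant term, $\ell$ has at most one nonzero coefficient. Hence, for every $z$,
$$
\|\mathcal T(z+\ell)-\mathcal T(z)-\ell\|\le2t+J^{-\beta}.
$$
By (5) it follows that
$$
\|\mathcal T(E_fZ)-\mathcal T(E_gZ)-\ell\|\le C(t+J^{-\beta}+1/n).
$$

For either sample, write $\langle Z,\phi_j\rangle=z_j+\epsilon_j$, where $z_j$ is the mean. Since $\|EZ\|\le C$, at most $C/t^2$ indices have $|z_j|>t/2$. For any other index, $s_t(z_j+\epsilon_j)=s_t(z_j)=0$ unless $|\epsilon_j|>t/2$. The second and fourth moment bounds give
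$$
E\|\mathcal T(Z)-\mathcal T(EZ)\|^2\le\frac Cn+\frac C{nt^2}+\sum_{|j|\le J}\frac{4E\epsilon_j^4}{t^2}\le\frac Cn+\frac C{nt^2},
$$
because $J^d\le n$. Taking $t=n^{-1/4}$ proves the bound for $\mathcal R_{\rm ind}$. The last assertion holds because $2\beta/(2\beta+d)<\min(1/2,\,2\beta/d)$ and $\eta$ can be taken arbitrarily small. ∎
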